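# Nearly tight lower bounds for disjunct matrices with near-maximum error tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary matrix with $n$ columns is $(n,d,u;z]$-disjunct if any $u$ columns are all 1, and any $d$ other columns are all 0, in at least $z$ common rows. These matrices underlie error-tolerant algorithms for threshold group testing. Let $1\le u\le d$, $k=d+u$, and $q=(u/k)^u(d/k)^d$. For a matrix with $h$ rows, the largest possible value of $z/h$ tends to $q$ as $n$ grows. Bui, Cheraghchi, and Echizen attain $z/h\ge(1-\delta)q$ with $O(k\ln n/(q\delta^2))$ rows.

We make three contributions. The first is a map from disjunct matrices to spherical codes. The second is a proof that, for $0<\delta\le1/2$ and $n\ge k^3/\delta^4$, the above number of rows can be reduced by at most a factor $O(u\ln(k/(u\delta)))$. For fixed $u$, it is therefore optimal in $n$, $d$, and $\delta$ simultaneously, up to one logarithm. The third is that this logarithm cannot be removed. For fixed $u$, $d$, and $0<\gamma<1/4$, the optimal number of rows at $\delta=n^{-\gamma}$ is $\Theta(\delta^{-2})$.

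## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items among $n$ items by testing pools. In Damaschke's threshold model [2], a pool with at least $u$ defectives is positive, a pool with at most $\ell<u$ defectives is negative, and any other pool may give either outcome. A non-adaptive design is a binary matrix whose rows are the pools.

Chen and Fu [3] showed how to decode in this model from a disjunct matrix. Its parameter $z$ allows $\lfloor(z-1)/2\rfloor$ outcomes to be wrong. They relied on the matrices of Chen, Fu, and Hwang [4], for which the bound on the number of rows is $z$ times the noiseless bound. Bui, Cheraghchi, and Echizen [5] removed this multiplicative cost. Put

$$
k=d+u,\qquad q=\Big(\frac uk\Big)^u\Big(\frac dk\Big)^d,\qquad \alpha=k\ln\frac{\mathrm en}{k}+u\ln\frac{\mathrm ek}{u}.
$$

Their construction [5, Theorems 4 and 5] gives an $(n,d,u;z]$-disjunct matrix with

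$$
h=\Big\lfloor\frac{2\alpha}{q\delta^2}\Big\rfloor+1\ \text{ rows and }\ z\ge(1-\delta)qh. \tag{1}
$$

For large $n$, no matrix has $z/h$ noticeably above $q$. Thus $\delta$ is the share of the best possible error tolerance that a design gives up, and (1) charges $1/\delta^2$ for making it small. This factor comes from the fluctuations of a random matrix, so one might hope that a structured matrix avoids it. We show that, for sufficiently many items, it is unavoidable up to a logarithm.

### A. Contributions

The first contribution is a map from disjunct matrices to spherical codes (Theorems 2 and 3). For $\delta\le1/2$ and large $n$, a matrix with $z\ge(1-\delta)qh$ yields many unit vectors with pairwise inner products at most $O(\delta u/d)$. Each vector is a column reweighted by the solution of a convex program.

The second contribution is the resulting lower bound (Theorem 4). If $1\le u\le d$, $0<\delta\le1/2$, and $n\ge k^3/\delta^4$, then every such matrix has

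$$
h=\Omega\left(\frac{\alpha}{q\delta^2}\cdot\frac{1}{u\ln\big(k/(u\delta)\big)}\right),
$$

with an absolute implied constant. Theorem 5 gives an explicit constant as $n\to\infty$. Theorem 6 restates the result in terms of $z$. The construction in [5] uses about $(z+\sqrt{2\alpha z})/q$ rows when $z$ is much larger than $\alpha$. For $k\ln n\le z\le c\sqrt{n/k^3}$, with a small absolute constant $c$, the square-root term is necessary up to a factor $O(\sqrt{u\ln z})$.

The third contribution is the exact order of the optimum when $u$, $d$, and $0<\gamma<1/4$ are fixed and $\delta=n^{-\gamma}$ (Theorem 7). Here a standard character construction meets the lower bound, so (1) can be improved by a factor $\Theta(\ln n)$ and no more.

The lower bounds apply to every matrix on which the first step of the decoders in [3], [5] works as intended (Proposition 1). They do not apply to arbitrary threshold designs, which can be smaller than disjunct matrices [6].

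### B. Comparison

Table I lists the closest results known to us.

| Result | Range | Least $h$ with $z\ge(1-\delta)qh$ |
|---|---|---|
| Bui et al. [5] | $2\le u\le d$, $n\ge k^2/u$ | $O(d^{u+1}\ln n/\delta^2)$ |
| Stinson and Wei [7] | $n$ large | $\Omega(d^{u+1}\ln n/\ln k)$ |
| D'yachkov et al. [8] | $u=1$; $d,\delta$ fixed; $n\to\infty$ | $\Omega_d(\ln n/\delta)$ |
| McEliece et al. [9] | $u=d=1$; $\delta$ fixed; $n\to\infty$ | $\Omega\big(\ln n/(\delta^2\ln(1/\delta))\big)$ |
| **Theorem 4** | $u\le d$, $n\ge k^3/\delta^4$ | $\Omega\big(d^{u+1}\ln n/(\delta^2\ln(d/\delta))\big)$ |
| **Theorem 7** | $d$ and $0<\gamma<1/4$ fixed; $\delta=n^{-\gamma}$ | $\Theta(1/\delta^2)$ |

*Table I. Bounds for fixed $u$ and $0<\delta\le1/2$.*

*1) Bounds for disjunct matrices.* For fixed $u$, the bound of Stinson and Wei [7] has the additive form $\Omega(d^{u+1}\log_d n+zd^u)$; see also [6]. It does not grow as $\delta\to0$. The limit of the least $h/z$ as $z\to\infty$ is a fractional covering number, studied by Engel [10] and by Hajiabolhassan and Moazami [11]. For $u=1$, D'yachkov, Rykov, and Rashad [8] identified the threshold $q$ and gave a Plotkin-type bound, under which the rate $(\ln n)/h$ vanishes linearly in $\delta$. We show that it vanishes quadratically, up to a logarithm.

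*2) Bounds for codes and sample spaces.* The case $u=d=1$ is equivalent, up to a factor of two in length, to binary codes of relative distance $(1-\delta)/2$. There our bound has the order of the linear programming bound [9] and is not new. Alon's rank method [12] gives bounds of similar form for almost independent sample spaces, in which pattern frequencies are controlled from both sides. Disjunctness controls them only from below. The main task here is to obtain the correct power of $d$ from this one-sided condition.

## II. Preliminaries

### A. Notations

Matrices are written in calligraphic letters and vectors in bold. The all-ones vector is $\mathbf 1$, norms are Euclidean, and $0^0=1$. The letter $e$ counts errors, while $\mathrm e$ is the base of the natural logarithm. The parameters $k$, $q$, and $\alpha$ are as in Section I. Note that $q=\max_{0\le a\le1}a^u(1-a)^d$, and that $\alpha\le2k\ln n$ for $n\ge8$.

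### B. Problem definition

**Definition 1.** Let $n\ge d+u$. A binary matrix with $n$ columns is *$(n,d,u;z]$-disjunct* if, for all disjoint sets $U,D$ of columns with $|U|=u$ and $|D|=d$, at least $z$ rows are 1 throughout $U$ and 0 throughout $D$.

Complementing all entries exchanges $u$ and $d$, so we assume $1\le u\le d$. We study two quantities.

- $T(n,d,u;z]$ is the least number of rows of an $(n,d,u;z]$-disjunct matrix.
- $H(n,d,u;\delta)$ is the least $h\ge1$ for which some $h\times n$ matrix is $(n,d,u;z]$-disjunct with $z\ge(1-\delta)qh$.

### C. Spherical codes

A *$(t,\varepsilon)$-code* of size $N$ is a list of $N$ unit vectors in $\mathbb R^t$ whose pairwise inner products are at most $\varepsilon$. Negative inner products are unrestricted.

We use two bounds. The first is a standard consequence of the tensor-power argument of Welch [13] and Alon [12]. Because we need a one-sided, finite form, it is proved in the Appendix.

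**Lemma 1.** If $0<\varepsilon\le1/5$ and there is a $(t,\varepsilon)$-code of size $N\ge\varepsilon^{-3}$, then
$$
t\ge\frac{\ln N}{100\,\varepsilon^2\ln(1/\varepsilon)}.
$$

**Lemma 2** (Kabatiansky and Levenshtein [14]). Fix $0<\varepsilon<1$. As $t\to\infty$, the size $N$ of a $(t,\varepsilon)$-code satisfies $\ln N\le(R(\varepsilon)+o(1))t$, where
$$
R(\varepsilon)=(1+\rho)\ln(1+\rho)-\rho\ln\rho,\qquad \rho=\frac12\Big(\frac1{\sqrt{1-\varepsilon^2}}-1\Big).
$$

## III. Review and analysis of Bui, Cheraghchi, and Echizen's work

### A. Number of tests

We record the result of [5] in the two forms needed for comparison.

**Theorem 1** (from the proofs of [5, Theorems 4 and 5]). For $0<\delta<1$ and $z\ge1$,
$$
H(n,d,u;\delta)\le\Big\lfloor\frac{2\alpha}{q\delta^2}\Big\rfloor+1,\qquad q\,T(n,d,u;z]\le z+\sqrt{2\alpha z}+2\alpha+1 .
$$

*Proof.* Let the entries be independently 1 with probability $u/k$. There are $\binom nk\binom ku\le\mathrm e^\alpha$ pairs $(U,D)$. By Chernoff's bound, a given pair has at most $(1-\delta)qh$ suitable rows with probability at most $\exp(-\delta^2qh/2)$. Hence $\delta^2qh>2\alpha$ suffices, which proves the first bound.

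For the second, take $h=\lceil(z+\sqrt{2\alpha z}+2\alpha)/q\rceil$ and $x=qh-z$. Then $x(x-2\alpha)>2\alpha z$. This is the same sufficient condition with $\delta=x/(qh)$. ∎

The constant $q$ cannot be increased for large $n$. To see this, draw $k$ columns independently and uniformly. A row with a fraction $a$ of ones is 1 on the first $u$ columns and 0 on the others with probability $a^u(1-a)^d\le q$. The columns are distinct with probability at least $1-k^2/(2n)$. Therefore $(1-k^2/(2n))z\le qh$.

### B. The decoders require disjunct matrices

Suppose that there are at most $d$ defectives and at most $e$ wrong outcomes. Each of the three algorithms in [5] begins with the family $\mathsf F$ of all $u$-sets contained in at most $e$ negative pools. Their analysis rests on the fact that every member of $\mathsf F$ has more than $\ell$ defectives. This fact forces disjunctness.

**Proposition 1.** Let $\ell<u\le d$ and $n\ge d-\ell+u$. Suppose that a matrix $\mathcal M$ guarantees this fact for every set of at most $d$ defectives and every outcome vector with at most $e$ errors. Then $\mathcal M$ is $(n,d-\ell,u;2e+1]$-disjunct.

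*Proof.* Otherwise there are disjoint sets $U,D$ of sizes $u,d-\ell$ such that at most $2e$ pools contain $U$ and avoid $D$. Let the defectives be $D$ together with $\ell$ elements of $U$. Answer positively exactly when a pool has more than $\ell$ defectives.

A pool containing $U$ is then negative only if it avoids $D$. After at most $e$ outcomes are flipped, at most $e$ such pools remain negative. Thus $U\in\mathsf F$, although $U$ has only $\ell$ defectives. ∎

The bounds below therefore apply to these decoders with $z=2e+1$ and with $d-\ell$ in place of $d$, after complementing if $u>d-\ell$.

## IV. From disjunct matrices to spherical codes

### A. Main idea

Consider first an $(N,m,1;z]$-disjunct matrix. If $m$ columns each overlap column $j$ unusually often, we would like to conclude that together they cover too much of it. This can fail because the overlaps may fall in the same rows.

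We therefore find the distribution on the other columns whose $m$ independent samples cover column $j$ best. We weight each row of column $j$ by the probability that $m-1$ samples miss it. Optimality then bounds the weighted overlap of column $j$ with *every* other column.

Weighted overlaps are not inner products, since each column has its own weights. However, an overlap involves only rows common to both columns. Taking square roots of the weights and applying the arithmetic–geometric mean inequality gives true inner products, with no loss at the threshold $q$.

For an integer $m\ge1$ and $0<p\le1/(m+1)$, define

$$
\lambda=(1-p)^{m-1}\big(1-(m+1)p\big),\qquad \sigma=p(1-p)^{(m-1)/2},\qquad \mu=m\sigma^2 . \tag{2}
$$

Then $\lambda\ge0$, and $a\mapsto\lambda a+\mu$ is the tangent line to $a(1-a)^m$ at $a=p$.

**Lemma 3.** For $0\le s\le1$,
$$
ms^{m-1}-(m-1)s^m\le\lambda+2m\sigma s^{(m-1)/2}.
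$$

*Proof.* For $m=1$, both sides equal 1. For $m\ge2$, let $G(s)$ be the right side minus the left side, and put $\varphi(s)=s^{(m-1)/2}(1-s)$. Since $\sigma=\varphi(1-p)$,
$$
G'(s)=m(m-1)s^{(m-3)/2}\big(\varphi(1-p)-\varphi(s)\big)\qquad(0<s<1).
$$
The function $\varphi$ vanishes at 0 and 1, increases up to $(m-1)/(m+1)$, and then decreases. Also, $1-p>(m-1)/(m+1)$. So $G$ first increases, then decreases until $s=1-p$, and then increases again. Its minimum is attained at $0$ or at $1-p$.

We have $G(0)=\lambda\ge0$. At $s=1-p$, both sides of the claimed inequality equal $(1-p)^{m-1}(1+(m-1)p)$. ∎

### B. First result: the case $u=1$

**Theorem 2.** Let $\mathcal B$ be a $t\times N$ matrix that is $(N,m,1;z]$-disjunct, and let $0<p\le1/(m+1)$. Let $C_j$ be the support of column $j$, and put $\beta_j=\lambda|C_j|+\mu t$. There are vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^t$ such that, for all $i\ne j$,

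$$
\|\mathbf v_i-\mathbf v_j\|^2\ge2z,\qquad m\langle\mathbf v_i,\mathbf v_j\rangle\le\frac{\beta_i+\beta_j}{2}-z . \tag{3}
$$

*Proof.* Fix $j$. Let $K_j\subseteq[0,1]^t$ be the convex hull of the complements of the columns other than $j$, and define
$$
F_j(\mathbf s)=\sum_{r\in C_j}s_r^m .
$$
A point $\mathbf s\in K_j$ comes from a probability distribution on the other columns. The value $F_j(\mathbf s)$ is the expected number of rows of $C_j$ missed by $m$ independent samples from that distribution. The samples include at most $m$ distinct columns, so disjunctness gives $F_j(\mathbf s)\ge z$.

Let $\mathbf s$ minimize $F_j$ over $K_j$, and put $z_j=F_j(\mathbf s)\ge z$. Define $\mathbf w_j\in\mathbb R^t$ by
$$
w_{jr}=s_r^{(m-1)/2}\quad(r\in C_j),\qquad w_{jr}=0\quad(r\notin C_j).
$$
For $i\ne j$, the derivative of $F_j$ at $\mathbf s$ toward the complement of column $i$ is nonnegative. After division by $m$, this says

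$$
\sum_{r\in C_j\setminus C_i}w_{jr}^2\ \ge\ \sum_{r\in C_j}s_r^m=z_j . \tag{4}
$$

By (4) and Lemma 3,

$$
\begin{aligned}
m\sum_{r\in C_i\cap C_j}w_{jr}^2
&\le m\sum_{r\in C_j}s_r^{m-1}-mz_j\\
&=\sum_{r\in C_j}\big(ms_r^{m-1}-(m-1)s_r^m\big)-z_j\\
&\le\lambda|C_j|+2m\sigma\langle\mathbf w_j,\mathbf 1\rangle-z .
\end{aligned}\tag{5}
$$

Carry out this construction for every $j$, and set $\mathbf v_j=\mathbf w_j-\sigma\mathbf 1$.

The vector $\mathbf w_i$ vanishes on $C_j\setminus C_i$, and $\mathbf w_j$ vanishes on $C_i\setminus C_j$. Applying (4) in both orders gives $\|\mathbf v_i-\mathbf v_j\|^2\ge z_i+z_j\ge2z$.

The product $w_{ir}w_{jr}$ vanishes outside $C_i\cap C_j$ and is at most $(w_{ir}^2+w_{jr}^2)/2$ inside it. Applying (5) in both orders gives
$$
m\langle\mathbf w_i,\mathbf w_j\rangle\le\frac{\lambda(|C_i|+|C_j|)}2+m\sigma\langle\mathbf w_i+\mathbf w_j,\mathbf 1\rangle-z .
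$$
Finally,
$$
m\langle\mathbf v_i,\mathbf v_j\rangle=m\langle\mathbf w_i,\mathbf w_j\rangle-m\sigma\langle\mathbf w_i+\mathbf w_j,\mathbf 1\rangle+\mu t,
$$
which proves the second inequality in (3). ∎

**Example.** Take $u=1$, $m=d$, and $p=1/(d+1)$. Then $\lambda=0$ and $\mu=q$, so a matrix with $h$ rows gives $\langle\mathbf v_i,\mathbf v_j\rangle\le(qh-z)/d$. If $z\ge qh$, the vectors are distinct and have nonpositive inner products. At most $2h$ nonzero vectors in $\mathbb R^h$ have this property, so $n\le2h+1$. At the threshold itself, the number of tests must be linear in $n$.

### C. Second result: general $u$

From now on, set
$$
p=u/k,\qquad m=\lfloor d/u\rfloor ,
$$
and define $\lambda,\mu$ by (2). This is permitted because $(m+1)p\le1<(m+2)p$.

We reduce to $u=1$ by keeping the rows that show a prescribed pattern on randomly chosen columns. This is a familiar step for cover-free families; see, for example, [10]. Counting only the surviving rows would lose the exact constant $q$ when $u$ does not divide $d$. The term $\lambda|C_j|$ in Theorem 2 avoids this loss.

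**Theorem 3.** Let $0<\delta<1$, $0<\eta\le1/2$, and $n\ge3k^2/\eta^2$. Suppose that an $h\times n$ matrix is $(n,d,u;z]$-disjunct with $z\ge(1-\delta)qh>0$. Then there is a $(t,\varepsilon)$-code of size at least $\eta n/4$, where
$$
\varepsilon=\frac{\delta+\eta}{m(1-\delta)(1-\eta)},\qquad \log_2\frac{\eta n}{2}\le t\le\frac{(1+\eta)qh}{\mu}.
$$

*Proof.* We first show that

$$
f(a):=a^{u-1}(1-a)^{d-m}(\lambda a+\mu)\le q\qquad(0\le a\le1). \tag{6}
$$

The function $\ln f$ is concave on $(0,1)$. By the tangent property of $\lambda a+\mu$, the functions $f(a)$ and $a^u(1-a)^d$ have the same value and derivative at $p$. Thus $f(p)=q$ and $f'(p)=0$, which proves (6).

Draw, independently and uniformly, a list $A$ of $u-1$ columns, a list $B$ of $d-m$ columns, and one more column $j$. Let $t$ be the number of rows that are 1 on $A$ and 0 on $B$. Let $\omega$ be the number of these rows that are also 1 on $j$, and put $\beta=\lambda\omega+\mu t\ge0$. If $a_r$ is the fraction of ones in row $r$, then
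$$
\mathbb E\beta=\sum_{r=1}^hf(a_r)\le qh .
$$
By Markov's inequality and a union bound, the probability that $\beta\le(1+\eta)qh$ and all drawn columns are distinct is at least
$$
\frac{\eta}{1+\eta}-\frac{k^2}{2n}\ge\frac{2\eta}3-\frac\eta6=\frac\eta2 .
$$
Fix $A$ and $B$ for which the set $J$ of columns $j$ completing this event has size at least $\eta n/2$.

Let $\mathcal B$ consist of the $t$ selected rows and the $N$ columns outside $A\cup B$. It is $(N,m,1;z]$-disjunct. In particular its columns are distinct, so $t\ge\log_2|J|$. For $j\in J$, we have $\mu t\le\beta_j\le(1+\eta)qh$. This proves both bounds on $t$.

Apply Theorem 2 to $\mathcal B$. For distinct $i,j\in J$,

$$
\langle\mathbf v_i,\mathbf v_j\rangle\le\frac{(1+\eta)qh-z}{m}\le\frac{z(\delta+\eta)}{m(1-\delta)} . \tag{7}
$$

Suppose that $b\ge1$ of these vectors have squared norm at most $(1-\eta)z$. Summing over their ordered pairs and using (3),
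$$
2z\,b(b-1)\le\sum_{i,j}\|\mathbf v_i-\mathbf v_j\|^2\le2b\sum_j\|\mathbf v_j\|^2\le2b^2(1-\eta)z .
$$
Hence $b\le1/\eta$. Discard these vectors and normalize the others. At least $\eta n/2-1/\eta\ge\eta n/4$ vectors remain, and by (7) their inner products are at most $\varepsilon$. ∎

## V. Lower bounds on the number of tests

### A. First result: a bound uniform in all parameters

**Theorem 4.** There is an absolute constant $c_0>0$ such that, whenever $1\le u\le d$, $0<\delta\le1/2$, and $n\ge k^3/\delta^4$,
$$
H(n,d,u;\delta)\ \ge\ c_0\,\frac{k\ln n}{q\,\delta^2\,u\ln\big(k/(u\delta)\big)} .
$$

*Proof.* Take a matrix with $h=H(n,d,u;\delta)$ rows, and put $L=\ln(k/(u\delta))\ge\ln4>1$. The hypotheses imply $n\ge3k^2/\delta^2$, so Theorem 3 applies with $\eta=\delta$. It gives a $(t,\varepsilon)$-code with
$$
\varepsilon=\frac{8\delta}m,\qquad N\ge\frac{\delta n}4,\qquad \log_2\frac{\delta n}{2}\le t\le\frac{3qh}{2\mu}.
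$$
Since $\delta^2n\ge32$, we have $\delta n/4\ge\sqrt n$. We also have $N\ge k^3/(4\delta^3)\ge\varepsilon^{-3}$.

If $\varepsilon\le1/5$, then Lemma 1 and $\ln(1/\varepsilon)\le L$ give

$$
t\ge\frac{m^2\ln n}{12800\,\delta^2L}. \tag{8}
$$

If $\varepsilon>1/5$, then $m/\delta<40$, and (8) follows from $t\ge\log_2\sqrt n$.

Next, $(1-p)^{m-1}\ge(1-1/(m+1))^m\ge1/\mathrm e$, so $\mu\ge mp^2/\mathrm e$. Moreover, $3m\ge m+2>1/p$. Therefore
$$
qh\ge\frac{2\mu t}3\ge\frac{m^3p^2\ln n}{19200\,\mathrm e\,\delta^2L}\ge\frac{1}{27\cdot19200\,\mathrm e}\cdot\frac{k\ln n}{u\,\delta^2L}.\qquad∎
$$

Since $\alpha\le2k\ln n$, the bounds in Theorems 1 and 4 differ by a factor $O(u\ln(k/(u\delta)))$.

### B. Second result: an explicit asymptotic constant

The constant $c_0$ is small because Lemma 1 is crude. Lemma 2 gives a much better one as $n\to\infty$.

**Theorem 5.** Fix $1\le u\le d$ and $0<\delta<m/(m+1)$. Then
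$$
\liminf_{n\to\infty}\frac{q\,H(n,d,u;\delta)}{\ln n}\ \ge\ \frac{mp^2(1-p)^{m-1}}{R\Big(\dfrac{\delta}{m(1-\delta)}\Big)} .
$$

*Proof.* Fix $\eta>0$ small enough that $\varepsilon<1$ in Theorem 3. The dimension $t$ in that theorem tends to infinity with $n$. Lemma 2 therefore gives
$$
\ln\frac{\eta n}4\le\big(R(\varepsilon)+o(1)\big)\frac{(1+\eta)\,q\,H(n,d,u;\delta)}\mu .
$$
Let $n\to\infty$ and then $\eta\to0$, using the continuity of $R$. ∎

The corresponding upper bound from Theorem 1 is $2k/\delta^2$. As $\varepsilon\to0$, we have $R(\varepsilon)\sim\frac12\varepsilon^2\ln(1/\varepsilon)$. Thus, when $u$ divides $d$ and $\delta\to0$, the ratio of the two bounds is asymptotic to $u(1+1/m)^{m+2}\ln(m/\delta)$.

### C. Third result: the second-order term in $z$

**Theorem 6.** There are absolute constants $c_1,C_1>0$ with the following property. Let $1\le u\le d$, $z\ge k\ln n$, and $n\ge C_1k^3z^2$, and put $y=kz/(u\ln n)$. Then
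$$
z+c_1\sqrt{\frac{kz\ln n}{u\ln y}}\ \le\ q\,T(n,d,u;z]\ \le\ z+\sqrt{2\alpha z}+2\alpha+1 .
$$

*Proof.* The upper bound is Theorem 1. Choose $0<c_1\le1/2$ with $2c_1^2(1+\ln(1/c_1))<c_0$. Put $C_1=c_1^{-4}$ and
$$
\delta=c_1\sqrt{\frac{k\ln n}{uz\ln y}} .
$$
We have $4\le k^2/u\le y\le kz\le n$. It follows that $\delta\le c_1\le1/2$ and $k^3/\delta^4\le C_1k^3z^2\le n$. Also,
$$
\frac k{u\delta}=\frac{\sqrt{y\ln y}}{c_1}\le\frac y{c_1}.
$$

Let $h=T(n,d,u;z]$, and suppose that $qh<(1+\delta)z$. Then $z\ge(1-\delta)qh$, so Theorem 4 gives
$$
qh\ge\frac{c_0\,z\ln y}{c_1^2\ln(y/c_1)}\ge\frac{c_0\,z}{c_1^2(1+\ln(1/c_1))}>2z,
$$
a contradiction. Hence $qh\ge z+\delta z$, as claimed. ∎

**Discussion.** The bound in [5, Theorem 4] has the form $O(z/q)+O(\alpha/q)$, with one term for the errors and one for the noiseless design. Theorem 6 shows that it cannot be sharpened to $z/q+O(\alpha/q)$. Indeed, fix $u$ and $d$, and take $z=\lceil\theta\ln n\rceil$ for a large constant $\theta$. As $n\to\infty$, the excess $qT-z$ is $\Omega(\sqrt{\theta/\ln\theta}\,\ln n)$, whereas $\alpha\sim k\ln n$.

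## VI. Improved upper bound for polynomially small $\delta$

The logarithm in Theorem 4 is necessary. The construction showing this is the usual character construction of almost independent variables; see [15], [16]. The new part of the following theorem is its optimality.

We use Weil's bound [17, Theorem 5.41]. Let $\chi$ be a multiplicative character of order $k>1$ of $\mathbb F_Q$. If a monic polynomial $f$ is not a $k$th power and has $b$ distinct roots in its splitting field, then $|\sum_{x\in\mathbb F_Q}\chi(f(x))|\le(b-1)\sqrt Q$.

**Theorem 7.** Fix $1\le u\le d$ and $0<\gamma<1/4$, and let $\delta=n^{-\gamma}$. As $n\to\infty$,
$$
H(n,d,u;\delta)=\Theta(\delta^{-2}),
$$
where the constants depend on $u$, $d$, and $\gamma$.

*Proof.* For large $n$, Theorem 4 applies and $\ln(k/(u\delta))=\Theta(\ln n)$. This gives the lower bound.

For the upper bound, put $K=1+\lceil1/\gamma\rceil$ and fix a prime $Q_0\equiv1\pmod k$. Let $Q$ be the least power of $Q_0$ with $Q\ge(k^{k+1}K/\delta)^2$. Then $Q=O(\delta^{-2})$, and $\mathbb F_Q$ has a character $\chi$ of order $k$.

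There are at least $Q^K/(2K)\ge Q^{K-1}\ge n$ monic irreducible polynomials of degree $K$ over $\mathbb F_Q$. None has a root in $\mathbb F_Q$. Index the columns by $n$ of them and the rows by $\mathbb F_Q$. Fix a set $Z$ of $u$ of the $k$th roots of unity, and let entry $(x,f)$ be 1 exactly when $\chi(f(x))\in Z$.

Take distinct columns $f_1,\dots,f_k$ and any $k$th roots of unity $\zeta_1,\dots,\zeta_k$. The number of $x$ with $\chi(f_i(x))=\zeta_i$ for all $i$ is
$$
k^{-k}\sum_{\mathbf a\in\{0,\dots,k-1\}^k}\ \prod_i\zeta_i^{-a_i}\sum_{x\in\mathbb F_Q}\chi\Big(\prod_if_i(x)^{a_i}\Big).
$$
For $\mathbf a=\mathbf 0$, the inner sum is $Q$. For every other $\mathbf a$, the product is not a $k$th power, so the inner sum has absolute value at most $kK\sqrt Q$. The count is therefore at least
$$
Q/k^k-kK\sqrt Q\ge(1-\delta)Q/k^k .
$$
A prescribed pattern of $u$ ones and $d$ zeros corresponds to $u^ud^d$ choices of the $\zeta_i$. It thus occurs in at least $(1-\delta)qQ$ rows, and $H(n,d,u;\delta)\le Q$. ∎

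## VII. Numerical evaluation

Table II evaluates the asymptotic bounds on $qH/\ln n$ for $u=2$. The upper bound varies by a factor of more than 400 across the table, while the ratio of the two bounds changes little.

| $d$ | $\delta$ | Lower bound (Theorem 5) | Upper bound [5] | Ratio |
|---|---|---|---|---|
| 20 | 0.1 | 99.7 | 4,400 | 44 |
| 20 | 0.01 | 8,490 | 440,000 | 52 |
| 100 | 0.1 | 404 | 20,400 | 50 |
| 100 | 0.01 | 36,800 | 2,040,000 | 55 |

*Table II. Lower bounds and ratios are rounded.*

## VIII. Conclusion

For $\delta\le1/2$ and $n\ge k^3/\delta^4$, the matrices of Bui, Cheraghchi, and Echizen are within a factor $O(u\ln(k/(u\delta)))$ of the smallest possible. For fixed $u$, $d$, and $0<\gamma<1/4$, their bound at $\delta=n^{-\gamma}$ exceeds the optimum by a factor of exactly logarithmic order.

We have not determined whether the factor $u$ in the gap can be removed. Nor have we determined whether the logarithm is needed when $n\to\infty$ before $\delta\to0$. Already for $u=d=1$, the latter is the classical gap between the Gilbert–Varshamov and linear programming bounds at low rate. By Theorem 3, any better bound for nearly orthogonal spherical codes transfers to disjunct matrices for all $u$ and $d$.

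## Appendix: Proof of Lemma 1

Let $\mathbf x,\mathbf y$ be independent uniform members of the code, and put $\mathsf X=\langle\mathbf x,\mathbf y\rangle$. Let $j\ge1$ be the largest integer with $\varepsilon^{-(2j+1)}\le N$.

Since $\mathbb E\mathsf X^{2j+1}=\|\mathbb E\,\mathbf x^{\otimes(2j+1)}\|^2\ge0$,
$$
\mathbb E|\mathsf X|^{2j+1}\le2\,\mathbb E\max(\mathsf X,0)^{2j+1}\le2\big(N^{-1}+\varepsilon^{2j+1}\big)\le4\varepsilon^{2j+1}.
$$
The power mean inequality gives $\mathbb E\mathsf X^{2j}\le4\varepsilon^{2j}$.

The $N\times N$ matrix with entries $\langle\mathbf x,\mathbf y\rangle^j$ is positive semidefinite. It has trace $N$ and rank at most $\binom{t+j-1}{j}$. Applying the Cauchy–Schwarz inequality to its nonzero eigenvalues gives
$$
\mathbb E\mathsf X^{2j}\ge\binom{t+j-1}{j}^{-1}\ge\Big(\frac{j}{\mathrm e(t+j)}\Big)^j .
$$
Combining the two estimates and using $\varepsilon\le1/5$,
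$$
t\ge j\Big(\frac1{4\mathrm e\varepsilon^2}-1\Big)\ge\frac{j}{20\varepsilon^2}.
$$
By the maximality of $j$, we have $N<\varepsilon^{-(2j+3)}\le\varepsilon^{-5j}$. Hence $j>\ln N/(5\ln(1/\varepsilon))$, and the lemma follows. ∎
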